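# Load Balancing via Randomized Local Search Without Exponential Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized local search (RLS) balances $m\ge n$ balls on $n\ge3$ bins. An activated ball samples a uniformly random bin and moves there if this lowers the load it experiences. For balls activated by independent exponential clocks, Berenbrink, Kling, Liaw and Mehrabian proved the tight bound $O(\ln n+n^2/m)$ on the expected time to perfect balance.

We let an adversary choose the order of activations. It sees the past but not the future samples, and it must activate every ball at least once per round. We show that RLS reaches perfect balance in $O(\ln\ln m+n^2/m)$ expected rounds. If balls also make moves that leave their load unchanged, which has no effect on the balancing time under exponential clocks, the bound becomes $O(\ln\ln m+n)$. Without such moves, and with a fresh random permutation of the balls in each round, it is $O(1+n^2/m)$. All three bounds are tight in the worst case when $n$ divides $m$.

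## 1 Introduction

Suppose that $m$ identical users (balls) share $n$ identical resources (bins), and that each user wants a resource with few other users. Under *randomized local search* (RLS), a user occasionally probes one random resource and switches to it if that is an improvement. The protocol needs no memory and no global information. We want to know how soon it reaches *perfect balance*, where any two loads differ by at most one.

The known analyses [1, 2, 3] choose the next active ball uniformly at random, independently of the past. Equivalently, every ball carries an exponential clock. But users may also act on periodic timers, be polled resource by resource, or time their probes in response to what they have seen. This raises a question about the tight bound of Berenbrink, Kling, Liaw and Mehrabian [1]: *how much of it is due to the protocol, and how much to the clocks?*

Three conclusions of [1] are at stake:

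- The worst-case balancing time is $\Omega(\ln n)$.
- It stays bounded as $m$ grows, unlike the known bounds for protocols with simultaneous moves.
- It does not matter whether balls make *neutral* moves, that is, moves to a bin with exactly one ball fewer.

We show that each of them depends on the activation order.

### 1.1 Schedulers and Results in a Nutshell

An adaptive adversary activates the balls one at a time. A *round* ends as soon as every ball has been activated, and a *sweep* is a round that activates each ball exactly once. *Strict* RLS forbids neutral moves and *neutral* RLS makes them. For $n\ge3$ and $n\mid m$, the worst-case expected balancing times are as follows. Our upper bounds do not need the divisibility, and $C$ is an absolute constant.

| Activation | Strict RLS | Neutral RLS |
|---|---|---|
| Exponential clocks [1], time units | $\Theta(\ln n+n^2/m)$ | $\Theta(\ln n+n^2/m)$ |
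| Adversarial order, rounds | $\Theta(\ln\ln m+n^2/m)$ | $\Theta(\ln\ln m+n)$ |
| Random sweeps, rounds | $\Theta(1+n^2/m)$ | $O(1+n^2/m)$ if $m\ge Cn\ln^6n$ |

A sweep and a time unit both contain $m$ activations on average. For example, take strict RLS with $m=n^2$. Exponential clocks need $\Theta(m\ln n)$ activations in the worst case. Sweeps need $O(m\ln\ln n)$ activations *even in the worst adaptive order*, and $O(m)$ in random order.

The analysis in [1] rests on the Destructive Majorization Lemma, by which undoing moves cannot speed up the process. That lemma does not extend to adaptive schedulers (Section 4). We use two other tools. The *Round Lemma* bounds the progress of a round by comparing each step with the configuration at the end of the round. A *water line* argument shows that the light bins rise together, in whatever order they are served.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the theorems and proves the Round Lemma, and Section 5 lists standard tools. Sections 6, 7 and 8 contain the upper bound, the doubly logarithmic lower bound, and the analysis of random sweeps. Section 9 gives open questions.

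## 2 Related Work

We group the closest work by the way balls are activated.

1. *Independent random activation.* RLS was introduced by Goldberg [2]. Ganesh et al. [3] bounded its expected balancing time by $O(\ln^2n+\ln n\cdot n^2/m)$, and [1] gave the tight bound $O(\ln n+n^2/m)$. The first two papers use the strict rule and the third uses the neutral rule. Our lower bounds of order $n^2/m$ and $n$ start from the nearly balanced configuration used in [1, 3]. The convergent sum that ends our upper bound also appears in the last phase of [1].

2. *Scheduled activation.* Even-Dar, Kesselman and Mansour [4] count improving moves in load balancing games under arbitrary and under specially designed schedules. Chien and Sinclair [5] study convergence to approximate equilibria of congestion games, including orders constrained only by a liveness condition. In these models a selected player can find an improving move when one exists. In RLS it has one blind sample, so the adversary can try to waste it. We know of no earlier bound on the number of rounds of RLS under adversarial order. Our notion of a round is the usual one in self-stabilization [6].

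3. *Simultaneous activation.* Even-Dar and Mansour [7] reach perfect balance in $O(\ln\ln m+\ln n)$ expected rounds using knowledge of the average load. For a protocol without this knowledge, Berenbrink et al. [8] prove the bounds $O(\ln\ln m+n^4)$ and $\Omega(\max\{\ln\ln m,n\})$. They also show that neutral moves make their protocol exponentially slow. Thus both a $\ln\ln m$ term caused by square-root fluctuations and the harm of neutral moves are known for simultaneous protocols. We show that both occur even when balls move one at a time and see current loads.

Our proofs use the classical quadratic potential (see [4, 8]) and two-sided exponential potentials in the style of Peres, Talwar and Wieder [9]. The repeated squaring of a small density is familiar from balanced allocations [10].

## 3 Model and Notation

Throughout, $m\ge n\ge3$ and all implicit constants are absolute. A *configuration* $\ell\in\mathbb N_0^n$ lists the loads of the bins, which sum to $m$. The average load is $\varnothing=m/n$, and $\kappa$ is an integer nearest to $\varnothing$. A configuration is *perfectly balanced* if $\ell_{\max}-\ell_{\min}\le1$.

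**Protocol Description.** In each *step*, a scheduler activates a ball, whose bin is the *source*. The ball then draws a *destination* bin uniformly at random, independently of everything so far. Let the source have load $y$ and the destination load $z$.

> **Strict RLS:** the ball moves if and only if $y\ge z+2$.
>
> **Neutral RLS:** the ball moves if and only if $y\ge z+1$.

Statements that name no rule hold for both.

The scheduler may use the entire history and its own randomness. It is *fair* if almost surely it activates every ball infinitely often. The steps are split into consecutive *rounds*, each the shortest segment in which every ball is activated. A *sweep scheduler* is one whose rounds all have exactly $m$ steps. Under *random sweeps*, the rounds are independent uniform permutations of the balls. We write $T$ for the number of rounds until perfect balance.

**Additional Notation.** Let $x_+=\max\{x,0\}$. For an integer $j$, define
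$$A_j=\sum_i(\ell_i-j)_+,\qquad H_j=\sum_i(j-\ell_i)_+,\qquad D_j=\min\{A_j,H_j\}.$$
So $A_j$ counts the balls above level $j$ and $H_j$ the holes below it. The number of bins with load greater than $j$ is $a_j=A_j-A_{j+1}$, and the number with load less than $j$ is $h_j=H_j-H_{j-1}$. Since $A_j-H_j=n(\varnothing-j)$, we have
$$D_j=A_j\ \ (j>\kappa),\qquad D_j=H_j\ \ (j<\kappa),\qquad \max\{A_\kappa,H_\kappa\}\le D_\kappa+n/2.\tag{1}$$

Our main potential is $\Psi=\sum_jD_j$, which vanishes exactly at perfect balance. We also use $V=\sum_i(\ell_i-\varnothing)^2$.

A move from load $y$ to load $z$ lowers $A_j$, $H_j$ and $D_j$ by one if $z<j<y$, and leaves them unchanged otherwise. It therefore lowers $\Psi$ by $y-z-1$, and it lowers $V$ by twice that amount. Every configuration can be moved to a perfectly balanced one, where $0\le V\le n/4$. Hence
$$2\Psi\le V\le2\Psi+n/4.\tag{2}$$
No move increases $\ell_{\max}$, decreases $\ell_{\min}$, or increases $\sum_i f(\ell_i)$ for a convex function $f$.

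When we consider a single round, plain symbols refer to its start and primed symbols to its end. Expectations are then conditional on the history before the round. We write $\Psi(t)$, $D_j(t)$, and so on for values after $t$ rounds.

## 4 Results and Proof Outline

**Theorem 1.** *Let $m\ge n\ge3$. For every initial configuration and every fair scheduler,*
$$\mathbb E[T]=O(\ln\ln m+n^2/m)\ \text{ for strict RLS},\qquad \mathbb E[T]=O(\ln\ln m+n)\ \text{ for neutral RLS}.$$

**Theorem 2.** *If in addition $n\mid m$, then each bound of Theorem 1 is attained up to a constant factor by some sweep scheduler and some initial configuration.*

**Theorem 3.** *Let $m\ge n\ge3$. Under random sweeps, strict RLS satisfies $\mathbb E[T]=O(1+n^2/m)$ from every initial configuration. The same holds for neutral RLS if $m\ge Cn\ln^6n$, for an absolute constant $C$.*

The terms $n^2/m$ and $n$ have short lower bound proofs. Let $n\mid m$, and start with one bin of load $\varnothing+1$, one of load $\varnothing-1$, and all others of load $\varnothing$.

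Under strict RLS, nothing moves until a ball of the heavy bin samples the light bin. In any sweep this has probability at most $(\varnothing+1)/n$. So every sweep scheduler has $\mathbb E[T]=\Omega(1+n^2/m)$, and Theorem 3 is tight for strict RLS.

Under neutral RLS, let each sweep first activate all balls outside the current heavy bin. These steps can only relocate the light bin. Then activate the balls of the heavy bin. The first of them that samples another bin moves, and it hits the light bin with probability $1/(n-1)$. If it misses, the new heavy bin contains only balls that have already been activated, so the sweep ends unbalanced. Hence $\mathbb E[T]\ge n-1$, however large $m$ is.

In the second example, immediately undoing every neutral move turns neutral RLS into strict RLS. For $m=n^2$ this lowers $\mathbb E[T]$ from at least $n-1$ to $O(1)$. Such reversals are destructive moves in the sense of [1]. Thus destructive moves can speed up the process under an adaptive scheduler.

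**Progress in One Round.** We use fairness only through the following fact. It holds because a ball stays in its bin until it is activated.

> **(F)** In a round starting from $\ell$, bin $i$ is the source of at least $\ell_i$ steps. At the $r$-th of these steps, its load is at least $\ell_i-r+1$.

Whether a step belongs to the round is known before its destination is drawn. So the expected decrease of a non-increasing quantity over a round equals the expected sum of its conditional one-step decreases. We call this sum the *accumulated drift*. It can be bounded separately for each outcome, and the bound may involve the final configuration. For $\Psi$, a step with source load $y$ contributes
$$\frac1n\sum_i(y-\ell_i-1)_+=\frac{H_{y-1}}n,\tag{3}$$
evaluated in the configuration just before the step. This is at least $H'_{y-1}/n$.

Put $w=\varnothing$ for strict RLS and $w=1$ for neutral RLS.

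**Lemma 4 (Round Lemma).** *Consider one round of any fair scheduler.*

*(a) For integers $k<j$, we have $\mathbb E[A_j']\le A_j\cdot\dfrac{A_k}{(j-k)n}$.*

*(b) For strict RLS and $j\ge0$, the number $\delta_j=\mathbb E[D_j-D_j']$ satisfies*
$$\delta_j\ge\frac{j+1}n\bigl(\min\{a_j,h_j\}-\delta_j\bigr)_+^2 .$$

*(c) We have $\mathbb E[\Psi-\Psi']\ge\frac1{20}\min\{\Psi,\ w\Psi^2/n\}$.*

*Proof.* (a) For each bin $i$, mark the first $(\ell_i-j)_+$ steps with source $i$. We may assume $j\ge1$, since otherwise $A_k/((j-k)n)\ge1$. By (F), there are exactly $A_j$ marked steps, and each has source load greater than $j$. A marked step lowers $A_j$ unless its destination has load at least $j$. So $A_j'$ is at most the number of marked steps with such a destination. At all times, at most $A_k/(j-k)$ bins have load at least $j$. The claim follows.

(b) Let $\Delta=D_j-D_j'$ and $s=\min\{a_j,h_j\}$. Under the strict rule, a load can fall from $j+1$ to $j$, or rise from $j-1$ to $j$, only through a move that lowers $D_j$. Hence at least $s-\Delta$ bins stay above $j$ for the whole round, and at least $s-\Delta$ bins stay below $j$.

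By (F), each bin of the first kind is the source of at least $j+1$ steps. So the accumulated drift of $D_j$ is at least $(j+1)(s-\Delta)_+^2/n$. Take expectations and apply Jensen's inequality.

(c) Let $\delta=\mathbb E[\Psi-\Psi']$. By (F) and (3), the accumulated drift of $\Psi$ is at least
$$\Gamma:=\frac1n\sum_i\sum_{j=0}^{\ell_i-1}H_j'=\frac1n\sum_{j\ge0}a_jH_j'=\frac1n\sum_{k\ge0}A_kh_k'.$$
The last equality uses $H_j'=\sum_{k\le j}h_k'$ and $A_k=\sum_{j\ge k}a_j$. Thus $\delta\ge\mathbb E[\Gamma]$.

Write $\Psi=\Psi_-+D_\kappa+\Psi_+$, where $\Psi_-=\sum_{j<\kappa}H_j$ and $\Psi_+=\sum_{j>\kappa}A_j$. For $j>\kappa$ we have $H_j'\ge n(j-\varnothing)\ge n(j-\kappa)/2$. Similarly, $A_k\ge n(\kappa-k)/2$ for $k<\kappa$. The last two expressions for $\Gamma$ therefore give
$$\Gamma\ge\frac12\sum_{j>\kappa}(j-\kappa)a_j=\frac{\Psi_+}2,\qquad \Gamma\ge\frac12\sum_{k<\kappa}(\kappa-k)h_k'=\frac{\Psi_-'}2 .$$
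Since $\mathbb E[\Psi_-']\ge\Psi_--\delta$, we get $\Psi_+\le2\delta$ and $\Psi_-\le3\delta$.

If $\delta\ge\Psi/20$, we are done. Otherwise $\Psi_-+\Psi_+\le\Psi/4$. Then $D_\kappa\ge3\Psi/4$, and both $a_\kappa=A_\kappa-A_{\kappa+1}$ and $h_\kappa=H_\kappa-H_{\kappa-1}$ are at least $\Psi/2$. For either rule,
$$\delta\ge\frac{a_\kappa\,\mathbb E[H'_\kappa]}n\ge\frac{a_\kappa(D_\kappa-\delta)}n\ge\frac{\Psi^2}{4n}.$$
For the strict rule, apply (b) with $j=\kappa$. As $\delta_\kappa\le\delta\le\Psi/4$ and $\kappa+1\ge\varnothing$, we obtain $\delta\ge\delta_\kappa\ge\varnothing\Psi^2/(16n)$. ∎

Part (c) alone gives $O(\ln m+n/w)$ rounds. Most of the proof of Theorem 1 serves to replace $\ln m$ by $\ln\ln m$.

## 5 Auxiliary Results

**Lemma 5 (Chernoff bounds [11, Theorems 4.4 and 4.5], [12]).** *Let $X$ be a sum of independent indicator variables with mean $\mu$. Then $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\mu$, and $\Pr[X\le\mu/2]\le e^{-\mu/8}$. The second bound also holds if $X$ is hypergeometric.*

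The next lemma is a form of the variable drift theorem (see [13]).

**Lemma 6.** *Let $X_0\ge X_1\ge\dots$ be an adapted process in $\mathbb N_0$, with $X_0$ fixed, and let $f$ be positive and non-decreasing on the positive integers. Suppose that, depending on the history up to time $t$, the index $t$ may be marked. Suppose also that $\mathbb E[X_t-X_{t+1}\mid\mathcal F_t]\ge f(X_t)$ whenever $t$ is marked and $X_t>0$. Then the expected number of marked indices with $X_t>0$ is at most $\sum_{x=1}^{X_0}1/f(x)$.*

*Proof.* The non-negative quantity $\sum_{x=1}^{X_t}1/f(x)$ never increases. If $X_t>0$, it falls by at least $(X_t-X_{t+1})/f(X_t)$. At a marked index, this has conditional mean at least $1$. ∎

We also use the usual restart argument, as in [1].

**Lemma 7.** *Let $\mathcal A$ and $\mathcal B$ be sets of configurations that are closed under moves. Suppose that from every configuration in $\mathcal A$, under every fair scheduler, $\mathcal B$ is reached within $t$ rounds with probability at least $1/2$. Then from $\mathcal A$ it is reached within $2t$ rounds in expectation. The same holds with random sweeps in place of fair schedulers.*

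*Proof.* Conditionally on the past, each block of $t$ rounds ends in $\mathcal B$ with probability at least $1/2$. ∎

## 6 Analysis of RLS under Fair Schedulers

We first record two consequences of the Round Lemma.

**Lemma 8.** *From any configuration,*

*(a) $\mathbb E[T]=O\bigl(\ln(2+\Psi(0))+n/w\bigr)$, and*

*(b) $\Pr[\Psi(t)>x]\le e^{-t/2000}\,\Psi(0)/x$ for all $x\ge n/100$.*

*Proof.* Lemmas 4(c) and 6 give $\mathbb E[T]\le20\sum_{x=1}^{\Psi(0)}\bigl(\frac1x+\frac n{wx^2}\bigr)$, which proves (a). Since $w\ge1$, Lemma 4(c) also shows that each round multiplies the expectation of $\Psi\cdot\mathbf 1\{\Psi>n/100\}$ by at most $1-1/2000$. Markov's inequality gives (b). ∎

Call $\varnothing-\ell_{\min}$ the *depth* of a configuration, and let $D=\max_jD_j$. Neither quantity ever increases. Put $\Lambda=C\ln^6n$, where $C$ is a sufficiently large absolute constant. The analysis has three phases.

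- **Phase 1** reduces the depth to at most $\Lambda$ in $O(\ln\ln m)$ expected rounds.
- **Phase 2** reaches $\Psi\le n/100$, and for strict RLS also $D=O(n/\varnothing)$, in $O(\ln\ln m)$ expected rounds.
- **Phase 3** reaches perfect balance in $O(1+n/w)$ expected rounds.

Since $n/\varnothing=n^2/m$, these three bounds prove Theorem 1.

### 6.1 Phase 1: Reaching Polylogarithmic Depth

Consider a round that starts with depth at most $L$. We define a real number $v$, the *water line*, which starts at $\varnothing-L$. A step is *high* if its source load exceeds $v$, and *low* otherwise. Each high step raises $v$ by $1/n$, whether or not the ball moves. A bin is *wet* from the first moment of the round at which its load is at most $v$. Until then it is *dry*.

The water line rises at exactly the rate at which a bin well below it receives balls from high steps. The next lemma shows that no bin falls far behind it and no wet bin gets far ahead.

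**Lemma 9.** *Let $L\ge\Lambda$ and $R=L^{2/3}$. With probability at least $3/4$, at the end of the round every bin has load at least $v-R$ and every wet bin has load at most $v+R$.*

*Proof.* In this proof, all symbols denote current values. Let $x_i=v-\ell_i$. Let $y_i=(\ell_i-v)_+$ if $i$ is wet, and $y_i=0$ if it is dry. Note that $y_i$ is still $0$ at the moment when $i$ becomes wet. Put $\alpha=L^{-1/2}\le1/5$ and
$$Z=\sum_i\bigl(e^{\alpha x_i}+e^{\alpha y_i}\bigr).$$
Initially $Z\le2n$.

A low step does not increase $Z$. The first sum cannot grow, by convexity. If a ball moves, both bins involved have load at most $v$ before and after the move, so no $y_i$ changes.

Now consider a high step, and let $\xi_i$ indicate that its destination is $i$. We have
$$\mathbb E\bigl[e^{\pm\alpha(\xi_i-1/n)}\bigr]\le\exp\bigl((e^{\pm\alpha}-1\mp\alpha)/n\bigr)\le e^{\alpha^2/n}.$$
The terms of $Z$ are of three kinds.

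- If $x_i\ge1$, the source has at least two more balls than bin $i$. So $x_i$ changes by exactly $1/n-\xi_i$.
- If $y_i\ge1$, the new value of $y_i$ is at most $y_i+\xi_i-1/n$.
- Every other term is at most $e^{3\alpha}\le2$ after the step.

So the conditional expectation of $Z$ after the step is at most $e^{\alpha^2/n}Z+4n$.

Let $Z_0$ be the initial value of $Z$. Let $Z_k$ be its value after the $k$-th high step of the round, or $0$ if there is no such step. Then $\mathbb E[Z_k]\le e^{\alpha^2/n}\mathbb E[Z_{k-1}]+4n$. For $k\le N:=\lceil2nL\rceil$, this gives $\mathbb E[Z_k]=O(n^2L)$. Hence
$$\Pr\Bigl[\max_{k\le N}Z_k>e^{\alpha R}\Bigr]=O(n^3L^2)\,e^{-L^{1/6}}\le\frac14,$$
because $L\ge C\ln^6n$.

Suppose that $\max_{k\le N}Z_k\le e^{\alpha R}$. Then there is no $N$-th high step, since after it we would have $v\ge\varnothing+L$, and the lightest bin would have $x_i\ge L>R$. So $Z\le e^{\alpha R}$ at the end of the round, and all $x_i$ and $y_i$ are at most $R$. ∎

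To control the bins that stay dry, we need a second moment bound. It follows from a bound on the depth alone.

**Lemma 10.** *If the initial depth is at most $L$, where $L\ge1$, then $\mathbb E[\Psi(2)]\le4nL^2$.*

*Proof.* Let $k=\lceil\varnothing\rceil$. At all times,
$$A_k\le\sum_i(\ell_i-\varnothing)_+=\sum_i(\varnothing-\ell_i)_+\le nL.$$
Two applications of Lemma 4(a) give $\mathbb E[A_{k+r}(2)]\le nL\min\{1,L^2/r^2\}$ for $r\ge1$. So the levels $j\ge k$ contribute at most $nL(1+2L)\le3nL^2$ to $\mathbb E[\Psi(2)]$. Among the levels $j<k$, at most $L$ have $H_j>0$, and each has $H_j\le nL$. ∎

**Lemma 11.** *Suppose the depth is at most $L$, where $\Lambda\le L\le\varnothing$. After $O(1)$ rounds, with probability at least $1/2$, we have $V\le nL^2$ and the depth is at most*
$$\varphi(L):=\max\Bigl\{L^{3/4},\ \tfrac L2\sqrt{L/\varnothing}\Bigr\}.$$

*Proof.* Let $\gamma=1/300$. As $C$ is large, $L^{-1/3}\le\gamma$. By Lemmas 10 and 8(b), after $O(1)$ rounds we have $\Psi\le\gamma^2nL^2/4$ with probability at least $3/4$. By (2), we then have $V\le\gamma^2nL^2$ from that time on.

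Run one more round, with the water line starting at $\varnothing-L$, and suppose that the event of Lemma 9 holds. Both events together have probability at least $9/16$.

Write the final water line as $v=\varnothing-u$, so that $u\le L$. The final depth is at most $u+R$. Since $R\le\varphi(L)$, we may assume $u>0$.

Let $U$ be the set of bins that are dry at the end of the round, and let $|U|=fn$. By the Cauchy–Schwarz inequality, both at the start and at the end of the round,
$$\Bigl|\sum_{i\in U}(\ell_i-\varnothing)\Bigr|\le n\gamma L\sqrt f.\tag{4}$$
The round has exactly $n(L-u)$ high steps, and every step with source in $U$ is high. By (F), $\sum_{i\in U}\ell_i\le n(L-u)$. With (4), this gives
$$f\varnothing\le(1+\gamma)L-u.\tag{5}$$
Next, split the sum $nu=\sum_i(\ell_i'-v)$ into wet and dry bins. Lemma 9 and (4) give
$$u\le R+\gamma L\sqrt f+fu.\tag{6}$$
Put $x=u/L\in(0,1]$ and $\varepsilon=L/\varnothing\le1$.

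*Case 1: $\varepsilon\ge1/16$.* By (5), $f\le1+\gamma-x$. By (6), $x(x-\gamma)\le x(1-f)\le2\gamma$. Thus $x^2\le3\gamma$ and $x\le1/10$. The depth is at most $L/10+R\le L/8\le\varphi(L)$.

*Case 2: $\varepsilon<1/16$.* By (5), $f\le2\varepsilon\le1/2$. By (6), $u\le2R+3\gamma L\sqrt\varepsilon$. The depth is at most $3L^{2/3}+L\sqrt\varepsilon/100$. For large $C$, each of these two terms is at most $\varphi(L)/2$. ∎

**Lemma 12.** *From any configuration, the depth is at most $\Lambda$ after $O(\ln\ln m)$ expected rounds.*

*Proof.* The depth is always at most $\varnothing$. Start with $L=\varnothing$, and replace $L$ by $\varphi(L)<L$ as long as $L>\Lambda$. By Lemmas 11 and 7, each replacement costs $O(1)$ expected rounds.

A replacement either multiplies $\ln L$ by $3/4$ or changes $\ln(\varnothing/L)$ to $\ln2+\frac32\ln(\varnothing/L)$. While the iteration runs, $\ln L$ decreases within $[1,\ln m]$ and $\ln(\varnothing/L)$ increases within $[0,\ln m]$. So each kind of replacement occurs $O(\ln\ln m)$ times. ∎

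### 6.2 Phase 2: Reaching a Nearly Balanced Configuration

**Lemma 13.** *From depth at most $\Lambda$, we reach $\Psi\le n/100$ in $O(\ln\ln n)$ expected rounds.*

*Proof.* By Lemmas 10 and 8(b), $\Pr[\Psi(t+2)>n/100]\le400\Lambda^2e^{-t/2000}$. Take $t=O(\ln\Lambda)$ and apply Lemma 7. ∎

For neutral RLS, the phase ends here. For strict RLS, we show that the remaining imbalance decays doubly exponentially. By (1), $D=\max\{D_{\kappa-1},D_\kappa,D_{\kappa+1}\}$. We treat these three levels in three consecutive rounds.

**Lemma 14.** *Consider strict RLS. Suppose that $\Psi\le n/100$ and $D\le\varepsilon n$, where $\varepsilon\ge1/\varnothing$. Then, with probability at least $1/2$,*
$$D(3)\le n\cdot\max\bigl\{8\varepsilon^2,\ 20\sqrt{\varepsilon/\varnothing}\bigr\}.$$

*Proof.* Let $\eta=n\sqrt{\varepsilon/\varnothing}$, so that $\eta\ge n/\varnothing$. In any round we have $\delta_j\le\varepsilon n$. For $j\ge\kappa$, Lemma 4(b) therefore gives $\min\{a_j,h_j\}-\delta_j\le\eta$, that is,
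$$\mathbb E[D_j']\le D_j-\min\{a_j,h_j\}+\eta.\tag{7}$$
By (1), both $a_\kappa$ and $h_\kappa$ are at most $0.51n$ at all times.

*Round 1.* At least $0.49n$ bins start with load at least $\kappa$. Every move lowers $\Psi$, so there are at most $n/100$ moves. Hence at least $n/3$ bins have load at least $\kappa$ throughout the round. By (F) and (3), the accumulated drift of $\Psi$ is at least $\kappa D_{\kappa-1}(1)/3$. Its expectation is at most $n/100$, and $\kappa\ge\varnothing/2$. Therefore
$$\mathbb E[D_{\kappa-1}(1)]\le n/\varnothing\le\eta .$$
In the same round, Lemma 4(a) with $k=\kappa+1$ gives $\mathbb E[D_{\kappa+2}(1)]\le\varepsilon^2n$.

*Round 2.* We have $a_{\kappa+1}=D_{\kappa+1}-D_{\kappa+2}\le n/100$ and $h_{\kappa+1}=n-a_\kappa\ge0.49n$. So (7) with $j=\kappa+1$ gives
$$\mathbb E[D_{\kappa+1}(2)]\le\mathbb E[D_{\kappa+2}(1)]+\eta\le\varepsilon^2n+\eta .$$

*Round 3.* We have $a_\kappa\ge D_\kappa-D_{\kappa+1}$ and $h_\kappa\ge D_\kappa-D_{\kappa-1}$. So (7) with $j=\kappa$ gives
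$$\mathbb E[D_\kappa(3)]\le\mathbb E[D_{\kappa+1}(2)+D_{\kappa-1}(2)]+\eta\le\varepsilon^2n+3\eta .$$

Adding the bounds for the three levels yields $\mathbb E[D(3)]\le2\varepsilon^2n+5\eta$. Markov's inequality completes the proof. ∎

**Lemma 15.** *From $\Psi\le n/100$, strict RLS reaches $D\le1600\,n/\varnothing$ in $O(\ln\ln m)$ expected rounds.*

*Proof.* Start with $\varepsilon=1/100$. As long as $\varepsilon>1600/\varnothing$, replace $\varepsilon$ by $\max\{8\varepsilon^2,20\sqrt{\varepsilon/\varnothing}\}$, which is at most $\varepsilon/2$. By Lemmas 14 and 7, each replacement costs $O(1)$ expected rounds.

A replacement either squares $8\varepsilon$, which lies in $[1/m,\,0.08]$, or takes the square root of $\varepsilon\varnothing/400$, which lies in $[4,m]$. Each kind occurs $O(\ln\ln m)$ times. ∎

### 6.3 Phase 3: Reaching Perfect Balance

**Lemma 16.** *After Phase 2, perfect balance is reached in $O(1+n/w)$ expected rounds.*

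*Proof.* For neutral RLS we have $\Psi\le n/100$, and Lemma 8(a) gives $O(n)$ rounds.

For strict RLS, note that the positive values of $D_j$ strictly decrease as $j$ moves up from $\kappa+1$ or down from $\kappa-1$. So at most $2D+1$ levels have $D_j>0$, and $\Psi\le3D^2=O((n/\varnothing)^2)$. Lemma 8(a) gives $O(1+n/\varnothing)$ rounds. ∎

Lemmas 12, 13, 15 and 16 prove Theorem 1.

## 7 A Doubly Logarithmic Lower Bound

The adversary's strategy is to use up the activations of the light bins first. These bins then cannot shed any surplus that they receive later in the sweep. Define the *excess* of a configuration as $K(\ell)=\frac1n\sum_i(\ell_i-\varnothing)_+$. A perfectly balanced configuration has excess less than $1$.

**Lemma 17.** *There is a sweep scheduler with the following property. If a round starts with excess $K$ above a suitable absolute constant, then $\Pr[K(\ell')<K^{1/4}]=O(K^{-1/4})$.*

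*Proof.* Put $r=K^{1/4}$, $\theta=\lceil\varnothing+20r\rceil$ and $p=\lfloor n/3\rfloor\ge n/5$. Let $S$ consist of the $2p$ lightest bins, grouped into $p$ pairs. The sweep has three stages.

1. Activate all balls that start in $S$.
2. As long as some bin of load greater than $\theta$ holds a ball not yet activated, activate such a ball.
3. Activate the remaining balls.

Let $\ell^\circ$ and $\ell^*$ be the configurations after Stages 1 and 2. Let $Z_i$ be the number of steps of Stage 2 with destination $i$. We make three observations.

(i) Stage 2 has at least $nK/4$ steps. Indeed, each bin $i\notin S$ is the source of at least $(\ell_i-\theta)_+$ of them. The bins outside $S$ are the heaviest ones and number at least $n/3$. So $\sum_{i\notin S}(\ell_i-\theta)_+\ge nK/3-21nr\ge nK/4$.

(ii) After Stage 1, no bin of $S$ loses a ball. If $i\in S$ and $\ell_i^*<\theta$, then every ball that sampled $i$ in Stage 2 moved there, so $\ell_i^*=\ell_i^\circ+Z_i$.

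(iii) No source in Stage 3 has load greater than $\theta$. This follows by induction, since only such a source can raise a load above $\theta$. Hence $A_\theta$ does not change in Stage 3.

Call a pair *lucky* if both of its bins satisfy $|\ell_i^\circ+Z_i-\varnothing|\le880r$.

Suppose that $K(\ell')<r$. By (ii), at most $n/20$ bins of $S$ have $\ell^*_i\ge\theta$. By (iii),
$$\sum_i|\ell_i^*-\varnothing|=2\sum_i(\ell_i^*-\varnothing)_+\le2\bigl(n(\theta-\varnothing)+A'_\theta\bigr)\le44nr.$$
So at most $n/20$ bins have $|\ell_i^*-\varnothing|>880r$. By (ii), every pair containing no bin of these two kinds is lucky. As $n/10\le p/2$, at least half of the pairs are lucky.

By Markov's inequality, it remains to show that a fixed pair $\{i,k\}$ is lucky with probability $O(K^{-1/4})$. Condition on Stage 1 and put $q=2\varnothing-\ell_i^\circ-\ell_k^\circ$. If the pair is lucky, then
$$|Z_i+Z_k-q|\le1760r\qquad\text{and}\qquad|Z_i-Z_k-(\ell_k^\circ-\ell_i^\circ)|\le1760r.\tag{8}$$
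The destinations of all steps after Stage 1, including later rounds, form an infinite sequence of independent uniform bins. Stage 2 uses a prefix of this sequence.

*Case 1: $q<K/5$.* By (i) and (8), luck requires fewer than $K/4$ of the first $\lceil nK/4\rceil$ destinations to lie in $\{i,k\}$. This count is binomial with mean at least $K/2$. By Lemma 5, the probability is at most $e^{-K/16}$.

*Case 2: $q\ge K/5$.* Among the first $s$ destinations that lie in $\{i,k\}$, let $W_s$ be the number equal to $i$ minus the number equal to $k$. Then $(W_s)$ is a simple random walk. Its steps have size one, so (8) implies
$$\bigl|W_{\lceil q\rceil}-(\ell_k^\circ-\ell_i^\circ)\bigr|\le3521r.$$
Each value of $W_{\lceil q\rceil}$ has probability $O(q^{-1/2})$. So the pair is lucky with probability $O(r/\sqrt K)=O(K^{-1/4})$. ∎

*Proof of Theorem 2.* Section 4 gives the lower bounds $\Omega(1+n^2/m)$ for strict RLS and $\Omega(n)$ for neutral RLS. If $\varnothing<\sqrt n$, or if $m$ is bounded by a constant, both are already $\Omega(\ln\ln m)$. So assume that $\varnothing\ge\sqrt n$ and that $m$ is large. Then $\varnothing\ge m^{1/3}$.

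Start with all balls in one bin, so that the excess is at least $\varnothing/2$, and use the scheduler of Lemma 17. Let $K_t=(\varnothing/2)^{4^{-t}}$. Let $t^*$ be the last index with $K_{t^*}\ge K_*$, where $K_*$ is a large constant. Then $t^*=\Omega(\ln\ln m)$.

The probability that the excess after $t$ rounds is below $K_t$ for some $t\le t^*$ is at most
$$\sum_{t<t^*}O(K_t^{-1/4})=O(K_*^{-1/4})\le\frac12 .$$
Hence $\mathbb E[T]\ge t^*/2$. For each rule, the larger of the two lower bounds is at least half their sum. ∎

## 8 Analysis of RLS under Random Sweeps

If $\varnothing<\Lambda$, then $\ln\ln m=O(n^2/m)$, and Theorem 3 for strict RLS follows from Theorem 1. So let $\varnothing\ge\Lambda$. The rest of this section applies to both rules.

**Lemma 18.** *After $O(1)$ expected sweeps, all loads lie in $[\varnothing/2,\,16\varnothing]$.*

*Proof.* Lemma 11 with $L=\varnothing$ and Lemma 7 give $\ell_{\min}\ge\varnothing/2$ and $V\le n\varnothing^2$ after $O(1)$ expected sweeps. From then on, for $z>\varnothing$, the fraction of bins with load at least $z$ is at most $\varnothing^2/(z-\varnothing)^2$.

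Consider a further sweep and a bin $i$, and let $j=\lceil3\varnothing\rceil$. For $1\le r\le\ell_i-j$, the $r$-th step with source $i$ moves a ball unless its destination has load at least $\ell_i-r$, by (F). So the number of these steps that fail is dominated by a sum of independent indicators with mean at most
$$\sum_{z\ge j}\frac{\varnothing^2}{(z-\varnothing)^2}\le\frac{\varnothing^2}{2\varnothing-1}\le\varnothing .$$
The number of steps with destination $i$ is binomial with mean $\varnothing$. By Lemma 5 and a union bound, with probability at least $1/2$ both numbers are below $6\varnothing$ for every bin. Then $\ell'_{\max}\le j+12\varnothing\le16\varnothing$. Lemma 7 completes the proof. ∎

Reveal each permutation one ball at a time. Call a step *good* if, just before it, every bin holds at least $\varnothing/8$ balls not yet activated in the current sweep. In a good step, each bin is the source with conditional probability at least $1/(8n)$.

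**Lemma 19.** *If $\ell_{\max}\le16\varnothing$, the expected number of good steps before perfect balance is $O(m+n^2)$.*

*Proof.* Let $X=\frac1n\sum_i2^{\ell_i}$ and $Y=\frac1n\sum_i2^{-\ell_i}$. Neither ever increases, and $1\le XY\le2^{16\varnothing}$. A step with source load $y$ and destination load $z$ lowers $nX$ by $(2^{y-1}-2^z)_+$ and lowers $nY$ by $(2^{-z-1}-2^{-y})_+$.

Let $\mu$ be a median load. For $X$, count only destinations of load at most $\mu$. For $Y$, count only sources of load at least $\mu$. This shows that a good step lowers $X$ and $Y$ in expectation by at least
$$\frac{X/2-2^\mu}{16n}\qquad\text{and}\qquad\frac{Y/2-2^{-\mu}}{16n},$$
respectively. If $XY\ge16$, then $X\ge4\cdot2^\mu$ or $Y\ge4\cdot2^{-\mu}$. In either case, a good step lowers $\ln(XY)$ by at least $1/(64n)$ in expectation. So $XY<16$ after $O(n\varnothing)=O(m)$ expected good steps.

At that point $\Psi\le17n$, because $\cosh x\ge x^2/2$ and (2) give
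$$XY=\frac1{n^2}\sum_{i,k}\cosh\bigl((\ell_i-\ell_k)\ln2\bigr)\ge\frac{(\ln2)^2V}n\ge\frac{2(\ln2)^2\Psi}n .$$

A good step lowers $\Psi$ in expectation by at least $Q/(8n^2)$, where $Q=\sum_{i,k}(\ell_i-\ell_k-1)_+$. If some load differs from $\kappa$ by at least $2$, the terms involving that bin already give $Q\ge n/2$. Otherwise $Q=A_\kappa H_\kappa\ge\Psi^2$. By Lemma 6, the expected number of further good steps is at most
$$8n^2\sum_{x=1}^{17n}\Bigl(\frac2n+\frac1{x^2}\Bigr)=O(n^2).\qquad∎$$

*Proof of Theorem 3.* By Lemma 18, we may assume that all loads lie in $[\varnothing/2,16\varnothing]$ from the start.

Fix a sweep and a bin. Among the balls that start the sweep in this bin, the number placed in the last $\lceil m/2\rceil$ positions is hypergeometric with mean at least $\varnothing/4$. By Lemma 5, with probability at least $1-ne^{-\varnothing/32}\ge1/2$, this number is at least $\varnothing/8$ for every bin. In that case the first $\lfloor m/2\rfloor+1$ steps are good.

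So the number $G_t$ of good steps in sweep $t$ has mean at least $m/4$, conditionally on the earlier sweeps. The event $T\ge t$ is determined by those sweeps. By Lemma 19,
$$\frac m4\,\mathbb E[T]\le\mathbb E\Bigl[\sum_{t\le T}G_t\Bigr]\le O(m+n^2)+m,$$
where the last term covers the remainder of sweep $T$. Hence $\mathbb E[T]=O(1+n^2/m)$. ∎

## 9 Conclusion

We determined the worst-case expected number of rounds of RLS under adaptive fair schedulers, up to constant factors when $n\mid m$. For strict RLS, the term $n^2/m$ of the classical bound persists under every sweep order. The term $\ln n$ comes from the exponential clocks: it becomes $\ln\ln m$ in the worst order and a constant in random order. Neutral moves raise $n^2/m$ to $n$ in the worst order, so they should be forbidden when the activation order is not under control.

We leave three questions open. First, our lower bounds of order $\ln\ln m$ and $n$ use adaptivity, and we do not know the exact balancing time for an order fixed in advance. Second, we have bounded expectations, and sharp high-probability bounds remain to be found. Third, our arguments do not apply to a scheduler that sees the destinations of a round before ordering it.
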